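\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\mN}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Full implementation on multicast networks with faulty agents: one extra number per fault}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strategic agents on a multicast/multirate network share bandwidth within groups and compete for it across groups. Sinha and Anastasopoulos gave a mechanism for this setting whose allocation is always feasible and maximizes social welfare at every Nash equilibrium (NE). That guarantee presumes that every agent plays an exact best response.

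We remove this presumption. For $N$ agents with quasi-linear utilities and continuous concave valuations, and any $f\le N-2$, we construct a mechanism that tolerates $f$ faulty agents. Their identities are unknown, and their messages are arbitrary but observed. The game among the other agents always has a pure equilibrium. Each such equilibrium is a welfare maximizing NE of the whole game once every faulty agent is assigned the strictly concave valuation that her message declares. It is budget balanced, and individually rational for the non-faulty agents. At every profile the allocation is feasible, there is no deficit, and the loss of this welfare is at most the sum of the non-faulty agents' gains from deviating.

The messages consist of $N+f+2$ real numbers, at most two per agent, for any number of links. For $f\ge1$ this is the exact minimum, in the worst case over networks, among semialgebraic mechanisms with these properties. For $N\ge3$ a variant balances the budget at every profile. It needs no additional numbers when $f\le N-4$.
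\end{abstract}

\section{Introduction}

\subsection{Motivation}

In a multicast/multirate network, the receivers of one content form a group. A link carries a single stream for each group, at the highest rate needed by a member who uses that link. Bandwidth is therefore a public good inside a group and a private good between groups. When valuations are private, the administrator needs allocation and tax rules that lead selfish receivers to the efficient rates.

Sinha and Anastasopoulos \cite{SA} provide such rules. Their main theorem states that all Nash equilibria (NE) of their game produce the welfare maximizing allocation, and that they are individually rational and weakly budget balanced (WBB). Capacities are respected at every message profile. An agent whose route has $L_i$ links sends $2L_i+1$ numbers, and one more number per agent gives strong budget balance (SBB) at equilibrium.

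The efficiency statement concerns profiles at which \emph{all} agents optimize \emph{exactly}. In a large network this is a strong hypothesis. A receiver may crash and leave a stale message behind, run defective software, or pursue a goal outside the model. The effects are not confined to that receiver. In \cite{SA}, for instance, the unit price that an agent pays on a link shared with her group is quoted by one other member of the group, so a single wrong quote can set that price to any level. The remaining agents, too, may stop adjusting once their possible gains are small.

We therefore ask for a mechanism that remains efficient for whichever agents happen to be optimizing, and whose efficiency degrades only in proportion to their own errors. We also ask how much communication this costs.

\subsection{Contributions}

The first contribution is full implementation in the presence of faults (Theorem~\ref{thm:main}). Fix $f\le N-2$. Up to $f$ agents may send arbitrary messages, and the others best respond, in pure strategies, to the messages that are sent. Such a partial equilibrium always exists. Every one of them is a NE, with a competitive market outcome, of the economy in which each faulty agent has the valuation declared by her message. Thus a faulty agent can affect the outcome only as an agent with a different valuation could. If valuations vanish at zero, the non-faulty agents together obtain at least a fraction $1-f/N$ of the optimal welfare they would have with the network to themselves. With no faults we recover the conclusions of both theorems of \cite{SA}, for all continuous concave valuations and without the assumptions made there on competition at each link.

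The second contribution is a quantitative form of this result. Call an agent's largest gain from a unilateral deviation her \emph{regret}. At every profile, the welfare loss in the economy just described is at most the total regret of the non-faulty agents. In particular, every $\varepsilon$-NE is within $N\varepsilon$ of the optimal welfare. No bound on slopes or curvatures is needed.

The third contribution is the exact cost in communication. Our mechanism uses $N+f+2$ numbers in total. For $f\ge1$, on a single link with singleton groups, no semialgebraic mechanism that tolerates $f$ faults in the above sense can use fewer, if it either charges market taxes at equilibrium or bounds the loss by some multiple of the total regret (Theorem~\ref{thm:lower}). On the same link, the range $f\le N-2$ and the constant $1$ in the loss bound cannot be improved. Neither can the fraction $1-f/N$ without a deficit.

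Finally, the mechanism is feasible and free of deficit at all profiles. For $N\ge3$ a variant has SBB at all profiles (Theorem~\ref{thm:sbb}). It uses the same $N+f+2$ numbers if $f\le N-4$, and at most four numbers per agent otherwise.

\subsection{Relevant literature}

Nash implementation for multicast networks is studied in \cite{KT,SA} and, under general linear constraints, in \cite{SAgen}. Later work adds local message exchange \cite{HA}, private constraints \cite{ZH}, or convergence of learning in related allocation problems \cite{SAlearn,GSK}. The efficiency guarantees in this line of work concern equilibria of all the agents.

Fault tolerant implementation was introduced by Eliaz \cite{Eliaz}. Under symmetric information, and with fewer than $N/2-1$ faults, he implements rules that include the constrained Walrasian function. His equilibrium messages must be optimal whatever the faulty players do, and his target depends on the faulty players' true preferences, which the others know. Our requirement is different, and neither result contains the other. We keep ordinary best responses to observed messages, so that Nash implementation is a special case, and nobody needs to know a faulty agent's valuation. Other notions of fault tolerance in games appear in \cite{ADGH,GR}. The principle that a fault should amount to no more than a change of input comes from secure computation \cite{GMW}. Welfare bounds that survive approximate best responses, generally with a multiplicative loss, are familiar from smooth mechanisms \cite{ST}.

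Several ingredients of our construction are known. Charging an agent a price determined by the others goes back to Hurwicz \cite{Hurwicz} and Walker \cite{Walker}. Continuous and feasible outcome functions were developed in \cite{PW,Tian}. Reading a scalar bid as a surrogate valuation is the method of \cite{Kelly,YH,JT}. The scalar VCG mechanisms of \cite{YH,JT} align each agent with the others' declared welfare whatever they bid, but they can have inefficient equilibria and do not balance the budget. Encoding a quantity and a price by their sum is Minty's parametrization \cite{Minty}. Our linear check is a real analogue of the parity checks of an erasure code \cite{RS}. The lower bound builds on Reichelstein and Reiter \cite{RR}, who showed that incentives force a larger message space than mere verification of Walrasian allocations.

The new step in the construction is a check with two properties. It lets every agent's price be computed from the others' messages, and any two designated agents can restore it and are driven to do so by their own taxes.

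Section~\ref{sec:cp} gives the model and defines fault tolerance. Sections~\ref{sec:wbb} and~\ref{sec:sbb} present the two mechanisms, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:disc} concludes. The lemmas are proved in the appendices.

\section{Centralized Problem}\label{sec:cp}

The agents $\mN=\{1,\dots,N\}$, $N\ge2$, are partitioned into groups. Agent $i$ uses a nonempty route $\mL_i$ in a finite set $\mL$ of links. Let $\mG_k^l$ be the members of group $k$ who use link $l$, and let $\mK^l$ be the groups present on that link. For capacities $c^l>0$ and weights $\alpha_i^l>0$, the feasible rates form the set
\[
X=\Big\{x\in\RR_+^N:\sum_{k\in\mK^l}\max_{i\in\mG_k^l}\alpha_i^lx_i\le c^l\ \ \forall\, l\in\mL\Big\}.
\]
Agent $i$ has utility $v_i(x_i)-t_i$, where $t_i$ is her tax. The designer knows $X$ but not $v=(v_i)_{i\in\mN}$, and wants to solve
\begin{equation}\tag{CP}\label{CP}
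\max_{x\in X}\ \sum_{i\in\mN}v_i(x_i).
\end{equation}
The \emph{loss} $\Lambda(v,x)$ of $x\in X$ is the optimal value of \eqref{CP} minus $\sum_iv_i(x_i)$.

Put $b_i=\min_{l\in\mL_i}c^l/\alpha_i^l$ and $b=\sum_ib_i$. The set $X$ is a polytope in $\prod_i[0,b_i]$ with nonempty interior. It contains $b_i\mathbf 1_i$, where $\mathbf 1_i$ is the $i$th unit vector, and it is closed under lowering coordinates toward zero. All norms are Euclidean, and $\Pi$ is the nearest-point projection onto $X$.

\subsection{Assumptions}

We make one assumption on valuations.
\begin{enumerate}
\item[(A)] Each $v_i:[0,b_i]\to\RR$ is continuous and concave.
\end{enumerate}
In \cite{SA}, valuations are also strictly increasing, strictly concave and twice continuously differentiable, with finite slope at zero, and at least two groups must be active on every link at the optimum. We need none of these conditions.

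\subsection{Necessary and Sufficient Optimality conditions}

We work with one price per agent rather than one per constraint. For $p\in\RR^N$ and $q\in\RR$ define
\begin{align*}
\beta(p)&=\max_{z\in X}\,p\cdot z,\\
g_i(x_i,q)&=\max_{z\in[0,b_i]}\big\{v_i(z)-v_i(x_i)-q(z-x_i)\big\}.
\end{align*}
Thus $\beta(p)\ge0$ is the largest revenue that the network can earn at prices $p$. The \emph{gap} $g_i(x_i,q)\ge0$ is what agent $i$ would gain by choosing her rate freely at price $q$. The pair $(x,p)$ is a \emph{market equilibrium} for $v$ if it satisfies:
\begin{enumerate}
\item[a)] Primal feasibility: $x\in X$.
\item[b)] Supporting prices: $p\cdot x=\beta(p)$.
\item[c)] Stationarity: $g_i(x_i,p_i)=0$ for all $i$.
\end{enumerate}

\begin{lemma}[Optimality]\label{lem:opt}
Conditions a) and b) hold if and only if $x=\Pi(x+p)$, and in that case
\begin{equation}\label{eq:dual}
\Lambda(v,x)\le\sum_{i\in\mN}g_i(x_i,p_i).
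\end{equation}
An allocation $x$ solves \eqref{CP} if and only if $(x,p)$ is a market equilibrium for some $p$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

The \emph{market taxes} are
\begin{equation}\label{eq:market}
\tau_i=p_ix_i-\beta(p)/N.
\end{equation}
They sum to zero under b). Under the assumptions of \cite{SA} the optimum has $x_i<b_i$, so $p_ix_i=x_iv_i'(x_i)$. Hence $\tau_i$ is the equilibrium tax of the first mechanism of \cite{SA}, less an equal share of the revenue.

\subsection{Implementation with faults}

A \emph{mechanism} consists of message spaces $\mS_i$ and of functions $x(s)\in X$ and $t(s)\in\RR^N$ of the profile $s\in\prod_i\mS_i$. Feasibility off equilibrium is thus part of the definition. Payoffs and regrets are
\begin{align*}
u_i(s)&=v_i(x_i(s))-t_i(s),\\
\rho_i(s)&=\sup_{s_i'\in\mS_i}u_i(s_i',s_{-i})-u_i(s).
\end{align*}
For $R\subseteq\mN$, a profile is an \emph{$R$-equilibrium} if $\rho_i(s)=0$ for all $i\in R$. The agents outside $R$ are called faulty. A NE is an $\mN$-equilibrium. As in \cite{SA}, strategies are pure.

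\begin{definition}\label{def:tol}
Let $0\le f\le N-1$, and call $R$ \emph{admissible} if $|R|\ge N-f$. Suppose that each message $s_j$ of each agent $j$ is assigned a continuous, strictly concave \emph{declared valuation} $w_j(\cdot;s_j)$ on $[0,b_j]$. Write $v^{R,s}$ for the valuation profile that equals $v_i$ for $i\in R$ and $w_j(\cdot;s_j)$ for $j\notin R$. The mechanism is \emph{$f$-tolerant} if the following hold for all $v$ satisfying (A) and all admissible $R$.
\begin{enumerate}
\item[(T1)] Any messages of the agents outside $R$ can be completed to an $R$-equilibrium.
\item[(T2)] Every $R$-equilibrium $s$ is a NE for $v^{R,s}$, and $x(s)$ solves \eqref{CP} for $v^{R,s}$.
\end{enumerate}
It has \emph{loss factor} $C\in(0,\infty)$ if, in addition, for all such $v$ and $R$ and all profiles $s$,
\begin{equation}\label{eq:factor}
\Lambda\big(v^{R,s},x(s)\big)\le C\sum_{i\in R}\rho_i(s).
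\end{equation}
\end{definition}

The mechanism is not told $R$. For $R=\mN$, conditions (T1) and (T2) say that a NE exists and that all NE are efficient. Inequality \eqref{eq:factor} has a consequence that does not mention declared valuations: no feasible reallocation that keeps the faulty agents' rates can raise $\sum_{i\in R}v_i(x_i)$ by more than $C\sum_{i\in R}\rho_i(s)$.

Counting numbers requires some regularity, since one real number can encode several. A mechanism is \emph{semialgebraic} if its message spaces and the graphs of $x$ and $t$ are finite unions of sets defined by finitely many polynomial equations and inequalities. Its \emph{dimension} is $\sum_i\dim\mS_i$. Discontinuities are allowed, and both mechanisms of \cite{SA} are semialgebraic.

\section{A mechanism with weak budget balance}\label{sec:wbb}

Fix $0\le f\le N-2$. The design depends only on $X$ and $f$.

\subsection{Mechanism}

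\noindent\textbf{Message Space.}
For $\theta_i=\pi i/N$, define two orthogonal unit vectors of $E=\RR^2$,
\[
h_i=(\cos\theta_i,\sin\theta_i),\qquad n_i=(-\sin\theta_i,\cos\theta_i).
\]
Agents $1,\dots,f+2$ are \emph{auditors}. Let $A_i=\RR n_i$ for an auditor and $A_i=\{0\}$ otherwise, and let $P_i$ be the orthogonal projection onto $A_i$. Agent $i$ sends
\[
s_i=(y_i,a_i)\in\mS_i=\RR\times A_i .
\]
We call $y_i$ her \emph{bid} and $a_i$ her \emph{audit signal}. Auditors send two numbers and the other agents send one. The declared valuation is
\[
w_i(z;s_i)=y_iz-z^2/2 .
\]

\noindent\textbf{Allocation function.}
The allocation and the associated prices are
\begin{equation}\label{eq:alloc}
x=\Pi(y),\qquad p=p(y)=y-\Pi(y).
\end{equation}

\noindent\textbf{Tax function.}
The \emph{residual} of a profile is
\begin{equation}\label{eq:res}
e=\sum_{j\in\mN}(y_jh_j+a_j)\in E .
\end{equation}
For each agent $i$ define a reference bid, a reference price vector and a base payment by
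\begin{equation}\label{eq:base}
\begin{gathered}
\hat y_i=y_i-h_i\cdot e,\qquad p^i=p(\hat y_i,y_{-i}),\\
B_i=p_i^i\,x_i-\beta(p^i)/N .
\end{gathered}
\end{equation}
Her tax is the base payment plus a fine,
\begin{equation}\label{eq:tax}
t_i=B_i+\psi_i,\qquad \psi_i=Nb\,\|P_ie\| .
\end{equation}

\noindent\textbf{Discussion.}
Agent $i$'s own message cancels from $\hat y_i$. She therefore faces a price and a rebate that she cannot influence. When $e=0$, every reference bid equals the actual bid, and everybody pays the market tax. So two scalar equations replace all the link prices quoted in \cite{SA}.

An auditor is fined only for the component of $e$ that her audit signal can remove. Different auditors control different directions, so two optimizing auditors force $e=0$, whatever the others send. With $f+2$ auditors, two are always non-faulty.

For example, take $X=\{x\ge0:\max\{x_1,x_2\}+x_3\le1\}$, $f=1$ and $v_1(z)=v_2(z)=2z-z^2/2$. Suppose that agent 3 is stuck at the bid $7/2$, with any audit signal. Agents 1 and 2 bid $2$ and choose audit signals that make $e=0$. The outcome is $x=(\frac12,\frac12,\frac12)$, $p=(\frac32,\frac32,3)$ and $t=(-\frac14,-\frac14,\frac12)$.

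The analysis uses only that each $h_i$ is a unit vector orthogonal to $A_i$, together with three properties.
\begin{enumerate}
\item[(H1)] $\sum_{i\in R}A_i=E$ for every admissible $R$.
\item[(H2)] $\psi_i\ge0$, and $\psi_i=0$ whenever $P_ie=0$.
\item[(H3)] $\sum_{i\in R}\psi_i\ge2b\|e\|$ for every admissible $R$.
\end{enumerate}
Here (H2) is immediate. An admissible set contains two auditors $i\ne j$, which gives (H1). If $e$ has polar angle $\phi$, then
\begin{align*}
\|P_ie\|+\|P_je\|&=\|e\|\big(|\sin(\phi-\theta_i)|+|\sin(\phi-\theta_j)|\big)\\
&\ge\|e\|\,|\sin(\theta_i-\theta_j)|\\
&\ge\|e\|\sin(\pi/N)\ge2\|e\|/N ,
\end{align*}
which gives (H3).

\subsection{Results}

\begin{theorem}[Full Implementation with Faults]\label{thm:main}
Let $0\le f\le N-2$. For every network, the mechanism \eqref{eq:alloc}--\eqref{eq:tax} is locally Lipschitz and semialgebraic, and has dimension $N+f+2$. Under (A) it has the following properties.
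\begin{enumerate}
\item[(a)] At every profile, $x\in X$ and $\sum_it_i\ge0$.
\item[(b)] It is $f$-tolerant with loss factor $1$.
\item[(c)] At every $R$-equilibrium $s$ with $|R|\ge N-f$, the pair $(x,p)$ is a market equilibrium for $v^{R,s}$ and the taxes are the market taxes. In particular $\sum_it_i=0$. Moreover, every $T\subseteq R$ satisfies
\begin{equation}\label{eq:share}
\sum_{i\in T}u_i(s)\ge\max_{z\in X}\sum_{i\in T}v_i\Big(\frac{|T|}{N}z_i\Big).
\end{equation}
\item[(d)] Every agent $i$ has a best response to any messages of the others, and it gives her at least $\max_{0\le z\le b_i/N}v_i(z)\ge v_i(0)$.
\end{enumerate}
\end{theorem}

The right side of \eqref{eq:share} does not depend on the faulty messages. If valuations vanish at zero, then by concavity it is at least $|T|/N$ times the optimal welfare of $T$ alone.

The proof computes each agent's regret exactly and compares the result with \eqref{eq:dual}. We begin with the rates that an agent can obtain.

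\begin{lemma}[Primal Feasibility and Range]\label{lem:range}
At every profile, $(x,p)$ satisfies conditions a) and b). For fixed $y_{-i}$, the rate $x_i$ takes every value in $[0,b_i]$ as $y_i$ ranges over $\RR$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:range}.\end{proof}

Next, the residual controls all errors in the reference prices.

\begin{lemma}[Reference Prices]\label{lem:prices}
The vector $p^i$ does not depend on $s_i$. At every profile,
\[
\|p^i-p\|\le\|e\|,\qquad \Big|\sum_{i\in\mN}B_i\Big|\le2b\|e\| .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:prices}.\end{proof}

An agent can thus choose any rate at a fixed price and then cancel her fine. Her two decisions separate.

\begin{lemma}[Regret]\label{lem:regret}
Agent $i$ has a best response to every $s_{-i}$, with payoff
\begin{equation}\label{eq:best}
\max_{z\in[0,b_i]}\{v_i(z)-p_i^iz\}+\beta(p^i)/N .
\end{equation}
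At every profile, $\rho_i(s)=g_i(x_i,p_i^i)+\psi_i$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:regret}.\end{proof}

The fines of an admissible set more than cover its pricing errors. This gives the central inequality.

\begin{lemma}[Approximate Stationarity]\label{lem:key}
For every profile $s$ and every admissible $R$,
\begin{equation}\label{eq:key}
\sum_{i\in R}g_i(x_i,p_i)+b\|e\|\le\sum_{i\in R}\rho_i(s).
\end{equation}
Also, every agent $j$ has zero gap at $(x_j,p_j)$ under her declared valuation.
\end{lemma}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

\begin{lemma}[Existence]\label{lem:exist}
Condition (T1) holds. Moreover, every solution of \eqref{CP} is the allocation of some NE.
\end{lemma}
\begin{proof}See Appendix~\ref{app:exist}.\end{proof}

\begin{lemma}[Individual Rationality and WBB]\label{lem:ir}
The payoff \eqref{eq:best} is at least $\max_{0\le z\le b_i/N}v_i(z)$. At any profile where the agents of a set $T$ have $g_i(x_i,p_i)=0$ and pay the market taxes, \eqref{eq:share} holds. At every profile, $\sum_it_i\ge0$.
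\end{lemma}
\begin{proof}See Appendix~\ref{app:ir}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The maps $\Pi$ and $\beta$ are Lipschitz and semialgebraic, which gives the stated regularity. Parts (a) and (d) follow from Lemmas~\ref{lem:range}, \ref{lem:regret} and~\ref{lem:ir}, and (T1) is Lemma~\ref{lem:exist}.

Apply \eqref{eq:dual} to $v^{R,s}$. By Lemma~\ref{lem:key}, the faulty agents contribute nothing and the others contribute at most $\sum_{i\in R}\rho_i(s)$. This is \eqref{eq:factor} with $C=1$.

At an $R$-equilibrium, \eqref{eq:key} forces $e=0$ and $g_i(x_i,p_i)=0$ for $i\in R$. Hence $(x,p)$ is a market equilibrium for $v^{R,s}$, and $x$ is optimal for these valuations. Since $e=0$, all reference prices equal $p$ and all fines vanish, so $t_i=\tau_i$ for every $i$. Lemma~\ref{lem:regret}, applied to $v^{R,s}$, shows that all $N$ regrets vanish. This proves (T2), and Lemma~\ref{lem:ir} completes (c).
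\end{proof}

\section{A mechanism with Strong Budget Balance}\label{sec:sbb}

The first mechanism may collect a surplus when $e\ne0$. We now balance the budget at every profile, for $N\ge3$. Each agent receives a bonus that she cannot influence, large enough that the base payments and bonuses never leave a surplus. The resulting deficit is then divided among the agents as fines.

\subsection{Mechanism}

We keep \eqref{eq:alloc}--\eqref{eq:base} and the declared valuations. We need a Euclidean space $E$, unit vectors $h_i\in E$ and subspaces $A_i\perp h_i$ that satisfy (H1) and also
\begin{enumerate}
\item[(H4)] $\bigcap_{i\in\mN}(A_i+\RR h_i)=\{0\}$.
\end{enumerate}
They are chosen as follows.
\begin{itemize}
\item If $f\le N-4$, keep the choice of Section~\ref{sec:wbb}. Agents $N-1$ and $N$ are not auditors, and $\RR h_{N-1}\cap\RR h_N=\{0\}$.

\item If $f=N-3$, let $E=\RR^3$, $\phi_i=2\pi i/N$ and
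\begin{align*}
A_i&=\RR(\cos\phi_i,\sin\phi_i,1),\\
h_i&=(-\sin\phi_i,\cos\phi_i,0).
\end{align*}
The plane $A_i+\RR h_i$ has normal $(\cos\phi_i,\sin\phi_i,-1)$. Three distinct points of a circle are not collinear. Hence any three of the lines $A_i$ span $E$, and so do any three of the normals. This gives (H1) and (H4).

\item If $f=N-2$, let $m=2$ when $N\ge4$ and $m=3$ when $N=3$. Let $E=(\RR^2)^m$ and $A_i=(\RR n_i)^m$. Let $h_i$ equal $(\cos\theta_i,\sin\theta_i)$ in the copy of $\RR^2$ numbered $i\bmod m$, and zero in the other copies. Any two of the $A_i$ span $E$, which gives (H1). For each copy there are two agents $i\ne j$ whose vectors $h_i,h_j$ vanish there. A vector in the intersection in (H4) has its component in that copy in $\RR n_i\cap\RR n_j=\{0\}$, so it is zero.
\end{itemize}

Let $Q_i$ be the orthogonal projection onto $(A_i+\RR h_i)^\perp$. By (H1), (H4) and compactness of the unit sphere, there is $\kappa\in(0,1]$ such that
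\begin{equation}\label{eq:kappa}
\sum_{i\in R}\|P_ie\|\ge\kappa\|e\|,\qquad\sum_{i\in\mN}\|Q_ie\|\ge\kappa\|e\|
\end{equation}
for all $e\in E$ and all admissible $R$. Define the bonuses, the deficit and the shares by
\begin{gather*}
D_i=\frac{4Nb}{\kappa^2}\|Q_ie\|,\qquad\Gamma=\sum_{j\in\mN}(D_j-B_j),\\
\lambda_i(e)=\frac{\|P_ie\|}{\sum_j\|P_je\|}\quad(e\ne0),\qquad\lambda_i(0)=\frac1N .
\end{gather*}
The tax is
\begin{equation}\label{eq:tax2}
t_i=B_i+\psi_i-D_i,\qquad\psi_i=\lambda_i(e)\,\Gamma .
\end{equation}

\subsection{Results}

\begin{theorem}[Full Implementation with Faults and SBB]\label{thm:sbb}
Let $N\ge3$ and $0\le f\le N-2$. For every network, the mechanism with taxes \eqref{eq:tax2} is locally Lipschitz and semialgebraic. At every profile, $x\in X$ and $\sum_it_i=0$. Under (A) it has properties (b)--(d) of Theorem~\ref{thm:main}. Its dimension is
\[
\begin{cases}
N+f+2&\text{if }f\le N-4,\\
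2N&\text{if }f=N-3,\\
3N&\text{if }f=N-2\text{ and }N\ge4,\\
12&\text{if }f=1\text{ and }N=3.
\end{cases}
\]
\end{theorem}

One new lemma is needed.

\begin{lemma}[Strong Budget Balance]\label{lem:sbb}
The taxes \eqref{eq:tax2} are locally Lipschitz and sum to zero at every profile. The fines satisfy (H2) and (H3). The bonus $D_i$ does not depend on $s_i$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sbb}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sbb}]
All the formulas are semialgebraic, and the dimension is $\sum_i(1+\dim A_i)$. Lemma~\ref{lem:sbb} gives the Lipschitz property and budget balance. Since (H1)--(H3) hold, the lemmas of Section~\ref{sec:wbb} and the proof of (b)--(d) apply to the taxes $B_i+\psi_i$. It remains to subtract the bonuses.
\begin{itemize}
\item Regrets do not change, because $D_i$ does not depend on $s_i$. Hence (b) is preserved.
\item At every $R$-equilibrium with $R$ admissible we have $e=0$, so all bonuses vanish. Hence (c) is preserved.
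\item Bonuses are nonnegative. Hence (d) is preserved.\qedhere
\end{itemize}
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section the network is one link of unit capacity, with singleton groups and unit weights. Thus $X=\{x\ge0:\sum_ix_i\le1\}$. A mechanism \emph{charges market taxes} if, for every $v$ and every NE, there are prices $p$ such that $(x,p)$ is a market equilibrium and
\begin{equation}\label{eq:gamma}
t_i=p_ix_i-\gamma\beta(p)/N\quad\text{for all }i .
\end{equation}
Here $\gamma\in\{0,1\}$ is fixed. The case $\gamma=0$ is the payment rule of the first mechanism of \cite{SA}, and $\gamma=1$ is \eqref{eq:market}.

\begin{theorem}[Optimality]\label{thm:lower}
Consider an $f$-tolerant mechanism on this network.
\begin{enumerate}
\item[(a)] Suppose that $1\le f\le N-2$, that the mechanism is semialgebraic, and that it either has a loss factor or charges market taxes. Then its dimension is at least $N+f+2$.
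\item[(b)] If it has loss factor $C$, then $C\ge1$ and $f\le N-2$.
\item[(c)] Suppose that it has no deficit at NE, and let $v_i(z)=z$ for all $i$. Then at every NE, for each $1\le m\le N$, some $m$ agents together obtain at most $m/N$ times the optimal welfare of those agents alone.
\end{enumerate}
\end{theorem}

Part (a) rests on the following lemma. Its proof shows that if the agents in $J$ send too few numbers, then one further agent can move the price through a family of equilibria by herself. This is incompatible with market taxes, and also with a linear bound on the loss.

\begin{lemma}\label{lem:dim}
Under the hypotheses of Theorem~\ref{thm:lower}(a), every set $J$ of $N-f-1$ agents has $\sum_{j\in J}\dim\mS_j\ge N-f$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dim}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $J$ consist of $N-f-1$ agents with the smallest message dimensions. By Lemma~\ref{lem:dim}, one of them has dimension at least two. So do all $f+1$ agents outside $J$. The total is at least $(N-f)+2(f+1)=N+f+2$.

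(b) Let $s$ be a NE for $v_j(z)=z$, $j\in\mN$, and pick $i$ with $x_i=x_i(s)\le1/2$. Change her valuation to $(1+\delta)z$, with $\delta>0$. At $s$ the loss is now at least $\delta(1-x_i)$, and the other agents' regrets remain zero. A deviation that gives her the rate $z$ gains at most $\delta(z-x_i)$, because it was unprofitable before. So $\rho_i(s)\le\delta(1-x_i)$, and therefore $C\ge1$.

Suppose that $f=N-1$. For $\delta\ge0$, let $z^\delta$ solve \eqref{CP} when agent $i$ has valuation $(1+\delta)z$ and every $j\ne i$ has $w_j(\cdot;s_j)$. A solution fills the link, and the $w_j$ are strictly concave, so $z^\delta$ is unique. By compactness, $z^\delta\to z^0$ as $\delta\to0$. Now use (T1) and (T2) with $R=\{i\}$. They show that $z^0=x(s)$, and that agent $i$ has a best response under $(1+\delta)z$, which gives her the rate $z_i^\delta$. Hence $\rho_i(s)\le\delta(z_i^\delta-x_i)=o(\delta)$. The loss is at least $\delta/2$, which contradicts \eqref{eq:factor} for $R=\mN$.

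(c) The payoffs sum to at most $1$, so the $m$ smallest sum to at most $m/N$. Any $m$ agents alone have optimal welfare $1$.
\end{proof}

\section{Discussion and Future work}\label{sec:disc}

Full implementation on a multicast network does not require every agent to optimize. With two numbers per agent, any two optimizing agents are enough to keep prices and taxes consistent for everybody.

Nor do the non-faulty agents need to identify the faulty ones in order to find an equilibrium. In the following process each agent uses only her own valuation and message, her rate $x_i$ and the residual $e$. The bid update is the Douglas--Rachford iteration \cite{LM}.

\begin{proposition}\label{prop:dyn}
In either mechanism, assume (A), let $R$ be admissible and fix the messages outside $R$. Suppose that all $i\in R$ repeatedly and simultaneously update
\begin{align*}
y_i&\leftarrow p_i+\argmax_{z\in[0,b_i]}\Big\{v_i(z)-p_iz-\tfrac12(z-x_i)^2\Big\},\\
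a_i&\leftarrow a_i-P_ie/N ,
\end{align*}
where $p_i=y_i-x_i$. From any initial messages, the profile converges to an $R$-equilibrium.
\end{proposition}
\begin{proof}See Appendix~\ref{app:dyn}.\end{proof}

This is a prescribed process, and we do not claim convergence of other learning rules. We also do not treat mixed equilibria. A faulty agent who changes her message after the others have responded can make their regrets and fines large until they respond again. Inequality \eqref{eq:factor} still holds at such profiles, but individual rationality is guaranteed only at best responses. Protection against an adversary who always moves last is a natural next problem.

Two questions about communication remain. With SBB at all profiles, our dimension is optimal for $1\le f\le N-4$, and we do not know the minimum for $f\in\{N-3,N-2\}$. Also, the lower bound is a worst case over networks, and particular topologies may allow fewer numbers.

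\appendices

\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}
\begin{proof}
We have $x=\Pi(y)$ if and only if $x\in X$ and
\begin{equation}\label{eq:vi}
(y-x)\cdot(z-x)\le0\quad\text{for all }z\in X .
\end{equation}
For $y=x+p$ these are conditions a) and b). When they hold, every $z\in X$ satisfies
\[
\sum_i\big(v_i(z_i)-v_i(x_i)\big)\le\sum_ig_i(x_i,p_i)+p\cdot(z-x),
\]
and the last term is nonpositive. This proves \eqref{eq:dual}, and hence that market equilibria are optimal.

For the converse we use \cite[Theorem~23.8]{Rock}: if the domains of two proper convex functions have a common relative interior point, the subdifferential of their sum is the sum of their subdifferentials. Apply this to the indicator function of $X$ and to $-\sum_iv_i$, extended by $+\infty$ outside $\prod_i[0,b_i]$. Any interior point of $X$ is interior to both domains. At a solution $x$ we obtain a vector $p$ that is normal to $X$ and is a supergradient of $\sum_iv_i$. These two properties are b) and c).
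\end{proof}

\section{Proof of Lemma~\ref{lem:range}}\label{app:range}
\begin{proof}
The first claim follows from Lemma~\ref{lem:opt}, since $x+p=y$.

Fix $y_{-i}$. If $y_i\le0$ then $x_i=0$, because otherwise lowering $x_i$ to zero would give a feasible point closer to $y$. Next, \eqref{eq:vi} with $z=b_i\mathbf 1_i$ gives
\[
(y_i-x_i)(b_i-x_i)\le\sum_{j\ne i}(y_j-x_j)x_j\le\frac14\sum_{j\ne i}y_j^2 .
\]
So $x_i\to b_i$ as $y_i\to\infty$.

Since $X$ has finitely many faces, there is a sequence $y_i\to\infty$ along which $\Pi(y)$ lies in the relative interior of one face. There $\Pi(y)$ is the projection of $y$ onto the affine hull of that face. Along this sequence $x_i$ is a bounded affine function of $y_i$. It is therefore constant and equal to $b_i$. Continuity of $\Pi$ gives all the intermediate values.
\end{proof}

\section{Proof of Lemma~\ref{lem:prices}}\label{app:prices}
\begin{proof}
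Changing $s_i$ by $(\delta,a)\in\RR\times A_i$ changes $e$ by $\delta h_i+a$. Then $y_i$ and $h_i\cdot e$ both change by $\delta$, so $\hat y_i$ and $p^i$ do not change.

Let $x=\Pi(y)$ and $x'=\Pi(y')$, with price vectors $p$ and $p'$. Adding two instances of \eqref{eq:vi} gives $(p-p')\cdot(x-x')\ge0$, so
\begin{equation}\label{eq:firm}
\|x-x'\|^2+\|p-p'\|^2\le\|y-y'\|^2 .
\end{equation}
In particular $\|p^i-p\|\le|h_i\cdot e|\le\|e\|$.

Every $z\in X$ has $\|z\|\le b$, so $\beta$ is $b$-Lipschitz. Therefore $|B_i-\tau_i|\le(b_i+b/N)\|e\|$. Sum over $i$ and use $\sum_i\tau_i=0$, which holds by condition b).
\end{proof}

\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}
\begin{proof}
The payoff of agent $i$ is
\[
v_i(x_i)-p_i^ix_i+\beta(p^i)/N-\psi_i .
\]
She cannot change $p^i$, and $\psi_i\ge0$, so \eqref{eq:best} is an upper bound. By Lemma~\ref{lem:range}, some bid gives her a rate that attains the maximum in \eqref{eq:best}. After choosing that bid, she can replace $a_i$ by $a_i-P_ie$. This leaves the allocation unchanged and makes the projection of the new residual onto $A_i$ zero. By (H2) her fine vanishes, so the bound is attained. Subtracting her current payoff gives the formula for $\rho_i$.
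\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
\begin{proof}
The function $q\mapsto g_i(x_i,q)$ is a maximum of affine functions with slopes in $[-b_i,b_i]$, so it is $b_i$-Lipschitz. Lemmas~\ref{lem:prices} and~\ref{lem:regret} and (H3) give
\begin{align*}
\sum_{i\in R}\rho_i(s)&=\sum_{i\in R}g_i(x_i,p_i^i)+\sum_{i\in R}\psi_i\\
&\ge\sum_{i\in R}g_i(x_i,p_i)-b\|e\|+2b\|e\| .
\end{align*}
For the second claim, $p_j=y_j-x_j$ gives $w_j(z;s_j)-p_jz=x_jz-z^2/2$, which is maximized at $z=x_j$.
\end{proof}

\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}
\begin{proof}
Fix an admissible $R$ and the messages outside it. Let $x^*$ be any solution of \eqref{CP} for the valuations $v_i$, $i\in R$, and $w_j(\cdot;s_j)$, $j\notin R$. Let $p^*$ be prices given by Lemma~\ref{lem:opt}. For $j\notin R$, condition c) implies
\begin{equation}\label{eq:foc}
(y_j-x_j^*-p_j^*)(z_j-x_j^*)\le0\quad\text{for all }z_j\in[0,b_j].
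\end{equation}
Set $y_i=x_i^*+p_i^*$ for $i\in R$. For every $z\in X$, condition b) and \eqref{eq:foc} give
\begin{multline*}
(y-x^*)\cdot(z-x^*)=p^*\cdot(z-x^*)\\
+\sum_{j\notin R}(y_j-x_j^*-p_j^*)(z_j-x_j^*)\le0 .
\end{multline*}
So $\Pi(y)=x^*$, and $p_i(y)=p_i^*$ for $i\in R$.

By (H1), the audit signals of $R$ can be chosen so that $e=0$. Then each $i\in R$ has $p_i^i=p_i^*$ and $\psi_i=0$, so $\rho_i=0$ by Lemma~\ref{lem:regret}. The case $R=\mN$ gives the second claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:ir}}\label{app:ir}
\begin{proof}
If $0\le z\le b_i/N$, then $Nz\mathbf 1_i\in X$. Hence $\beta(p^i)/N\ge p_i^iz$, and \eqref{eq:best} is at least $v_i(z)$.

For the second claim, let $\nu=|T|/N$ and $z\in X$. Setting the coordinates of $z$ outside $T$ to zero preserves feasibility, so $\sum_{i\in T}p_iz_i\le\beta(p)$. Zero gaps and market taxes give
\begin{align*}
\sum_{i\in T}u_i&\ge\sum_{i\in T}\big(v_i(\nu z_i)-\nu p_iz_i\big)+\nu\beta(p)\\
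&\ge\sum_{i\in T}v_i(\nu z_i).
\end{align*}

Finally, $\sum_it_i\ge-2b\|e\|+2b\|e\|=0$ by Lemma~\ref{lem:prices} and (H3).
\end{proof}

\section{Proof of Lemma~\ref{lem:sbb}}\label{app:sbb}
\begin{proof}
The shares sum to one, so $\sum_it_i=\sum_i(B_i-D_i)+\Gamma=0$. Agent $i$ can change $e$ only by vectors in $A_i+\RR h_i$, which $Q_i$ maps to zero. So she cannot change $D_i$.

By \eqref{eq:kappa} and Lemma~\ref{lem:prices}, there is a constant $K$ with
\begin{equation}\label{eq:pot}
K\|e\|\ge\Gamma\ge\Big(\frac{4Nb}{\kappa}-2b\Big)\|e\|\ge\frac{2Nb}{\kappa}\|e\| .
\end{equation}
Thus $\psi_i\ge0$. If $P_ie=0$, then either $e=0$ and $\Gamma=0$, or $e\ne0$ and $\lambda_i(e)=0$. This proves (H2). For $e\ne0$ and admissible $R$, \eqref{eq:kappa} gives $\sum_{i\in R}\lambda_i(e)\ge\kappa/N$. With \eqref{eq:pot} this proves (H3), which is trivial for $e=0$.

The functions $B_i$, $D_i$ and $\Gamma$ are locally Lipschitz. Consider two profiles with residuals $e\ne0$ and $e'$. The numerator and denominator of $\lambda_i$ are Lipschitz with constants $1$ and $N$, and $0\le\lambda_i\le1$. Hence
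\[
|\lambda_i(e)-\lambda_i(e')|\le\frac{(N+1)\|e-e'\|}{\kappa\|e\|},
\]
and this also holds when $e'=0$. By \eqref{eq:pot},
\begin{align*}
|\psi_i-\psi_i'|&\le|\lambda_i(e)-\lambda_i(e')|\,\Gamma+|\Gamma-\Gamma'|\\
&\le\frac{K(N+1)}{\kappa}\|e-e'\|+|\Gamma-\Gamma'| .
\end{align*}
If both residuals vanish, so do both fines. Hence $\psi_i$ is locally Lipschitz.
\end{proof}

\section{Proof of Lemma~\ref{lem:dim}}\label{app:dim}

We use the following standard facts \cite{vdD}.
\begin{itemize}
\item A set defined from semialgebraic sets by logical connectives and real quantifiers is semialgebraic.
\item A surjective semialgebraic map has a semialgebraic right inverse.
\item A semialgebraic map on an open set is $C^2$ on a dense open subset.
\item Dimension is additive over products, and a $C^1$ semialgebraic map into a set of dimension $d$ has rank at most $d$.
\end{itemize}

\begin{proof}
Suppose that $\sum_{j\in J}\dim\mS_j<N-f$. Note that $J\ne\emptyset$. Choose $i\notin J$, put $R=J\cup\{i\}$, and fix messages for the $f$ agents outside $R$. All profiles below contain these fixed messages.

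For an agent $k$ and a message $s_k$, let $d_k(q;s_k)$ be the unique maximizer of $w_k(z;s_k)-qz$ on $[0,1]$. For $q>0$ it is at most $(\max w_k-w_k(0))/q$. Choose $q_0>0$ such that $d_k(q;s_k)<1/(2N)$ for all $q>q_0$ and all $k\notin R$. Define
\begin{gather*}
\Omega=(q_0,\infty)\times\big(0,\tfrac1{2N}\big)^J,\\
\varphi_{q,\xi}(z)=qz-(z-\xi)^4 .
\end{gather*}
The set $\Omega$ is open in $\RR^{N-f}$, and $\varphi_{q,\xi}$ is strictly concave.

\textbf{Step 1: a family of equilibria.}
Let $Z$ be the set of pairs $(s,q)$ such that $(q,x_J(s))\in\Omega$, $x_i(s)>1/2$, and $s$ is an $R$-equilibrium when each $k\in R$ has valuation $\varphi_{q,x_k(s)}$. This set is semialgebraic.

The map $(s,q)\mapsto(q,x_J(s))$ sends $Z$ onto $\Omega$. To see this, take $(q,\xi_J)\in\Omega$. Put $\xi_k=d_k(q;s_k)$ for $k\notin R$, and $\xi_i=1-\sum_{k\ne i}\xi_k>1/2$. Give each $k\in R$ the valuation $\varphi_{q,\xi_k}$, and give the other agents their declared valuations. Then $\xi$ and $(q,\dots,q)$ form a market equilibrium. By strict concavity, $\xi$ is the only solution of \eqref{CP}. Conditions (T1) and (T2) provide an $R$-equilibrium with allocation $\xi$.

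Let $\omega\mapsto(s(\omega),q(\omega))$ be a semialgebraic right inverse. On some nonempty open subset of $\Omega$, the functions $s(\omega)$, $x_i(s(\omega))$ and $t_i(s(\omega))$ are $C^2$, and $\omega\mapsto s_J(\omega)$ has constant rank. This rank is less than $N-f$. By the constant rank theorem there is a $C^2$ curve
\[
\omega(\sigma)=(q(\sigma),\xi_J(\sigma)),
\]
defined on an open interval and with nonzero velocity, along which $s_J$ is constant. Only agent $i$'s message changes along this curve. Write $z(\sigma)$ and $t(\sigma)$ for her rate and tax. We have $1/2<z(\sigma)<1$, since the agents of $J$ have positive rates.

By (T2), each profile $s$ on the curve is a NE for the valuations $\bar v$ given by $\varphi_{q,x_k(s)}$ for $k\in R$ and $w_k(\cdot;s_k)$ for $k\notin R$.

\textbf{Step 2: the price moves along the curve.}
Take a profile $s$ on the curve and $j\in J$. Then $s$ is an $(\mN\setminus\{j\})$-equilibrium for $\bar v$, and $\mN\setminus\{j\}$ is admissible because $f\ge1$. By (T2), $x(s)$ remains optimal when $\bar v_j$ is replaced by $w_j(\cdot;s_j)$. A small transfer $\epsilon$ from $i$ to $j$, of either sign, is feasible. Therefore
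\[
w_j(\xi_j+\epsilon;s_j)-w_j(\xi_j;s_j)\le q\epsilon+\epsilon^4 .
\]
Letting $\epsilon\to0$ from each side shows that $q$ is a supergradient of $w_j(\cdot;s_j)$ at $\xi_j$. So $\xi_j=d_j(q;s_j)$.

If $q$ were constant along the curve, then $\xi_J$ would be constant too, and the velocity would vanish. After shifting the parameter we may thus assume that $\dot q(0)\ne0$.

\textbf{Step 3: the incentives of agent $i$.}
Let $(z',t')$ be the rate and tax that she obtains from any message against the constant $s_{-i}$. For every $\sigma$, equilibrium gives
\begin{equation}\label{eq:menu}
t'\ge t(\sigma)+q(\sigma)\big(z'-z(\sigma)\big)-\big(z'-z(\sigma)\big)^4 .
\end{equation}
Taking $(z',t')$ at nearby points of the curve yields
\begin{equation}\label{eq:env}
\dot t(\sigma)=q(\sigma)\dot z(\sigma).
\end{equation}

Suppose that the mechanism charges market taxes. Since $0<z(\sigma)<1$, conditions b) and c) force $\beta(p)=p_i=q(\sigma)$. So $t=q\,(z-\gamma/N)$ along the curve. Differentiating and using \eqref{eq:env} gives $\dot q\,(z-\gamma/N)=0$. This is impossible at $\sigma=0$, because $z(0)>1/2\ge1/N$.

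\textbf{Step 4: there is no loss factor.}
Put
\[
G(\sigma)=t(\sigma)-t(0)-q(\sigma)\big(z(\sigma)-z(0)\big).
\]
By \eqref{eq:env}, $\dot G(\sigma)=-\dot q(\sigma)(z(\sigma)-z(0))$, so $G(\sigma)=O(\sigma^2)$. For a deviation $(z',t')$ write $\Delta=z'-z(0)\in[-1,1]$. Inequality \eqref{eq:menu} becomes
\begin{multline*}
t'-t(0)-q(0)\Delta\ge G(\sigma)+\big(q(\sigma)-q(0)\big)\Delta\\
-\big(\Delta-z(\sigma)+z(0)\big)^4 .
\end{multline*}
For all small $|\sigma|$, the right side is at least $\dot q(0)\sigma\Delta-K\sigma^2-K\Delta^4$, where $K>0$ does not depend on the deviation. Take $\sigma=\dot q(0)\Delta/(2K)$ and put $\mu=\dot q(0)^2/(8K)>0$. We find $\Delta_0>0$ such that every deviation with $|\Delta|\le\Delta_0$ satisfies
\begin{equation}\label{eq:curved}
t'-t(0)-q(0)\Delta\ge\mu\Delta^2 .
\end{equation}

Now fix the profile $s$ at $\sigma=0$, its valuations $\bar v$, and an agent $j\in J$. Let $0<\epsilon<\min\{\Delta_0/2,\xi_j(0)\}$. Add to $\bar v_i$ the concave function $\epsilon\Delta(2\epsilon-\Delta)$, where $\Delta$ is her rate minus $z(0)$. The other agents' regrets at $s$ remain zero.

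The added term vanishes at $\Delta=0$ and is positive only for $0<\Delta<2\epsilon$. So only deviations in this range can be profitable. By \eqref{eq:curved} they gain at most
\[
2\epsilon^2\Delta-\mu\Delta^2\le\epsilon^4/\mu .
\]
On the other hand, moving the rate $\epsilon$ from $j$ to $i$ raises welfare by $\epsilon^3-2\epsilon^4$. A loss factor $C$ would give $\epsilon^3-2\epsilon^4\le C\epsilon^4/\mu$ for all small $\epsilon$, which is false.

Steps 3 and 4 exclude both alternatives in the hypothesis, and the lemma follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:dyn}}\label{app:dyn}
\begin{proof}
Let $U(y_R)$ be the $R$-coordinates of $\Pi(y)$. Let $V$ be the map with coordinates
\[
V_i(\xi)=\argmax_{z\in[0,b_i]}\{v_i(z)-\tfrac12(z-\xi_i)^2\},\qquad i\in R .
\]
Both maps are firmly nonexpansive: $U$ by \eqref{eq:firm}, since the other bids are fixed, and $V$ because it is a proximal map \cite{BC}. So $O=(2V-I)\circ(2U-I)$ is nonexpansive. The bid update is $y_R\leftarrow\frac12(y_R+O(y_R))$. Its fixed points are the bids with $g_i(x_i,p_i)=0$ for all $i\in R$, and Appendix~\ref{app:exist} constructs one.

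The Krasnosel'skii--Mann theorem \cite{BC} states that if a nonexpansive map of a Euclidean space has a fixed point, then the iterates of its average with the identity converge to a fixed point. Hence the bids $y^n$ converge to a vector with $g_i(x_i,p_i)=0$ for all $i\in R$.

Put $M=\frac1N\sum_{i\in R}P_i$. By (H1), this symmetric matrix has all its eigenvalues in $(0,1]$. The residuals satisfy
\[
e^{n+1}=(I-M)e^n+\sum_{i\in R}(y_i^{n+1}-y_i^n)h_i .
\]
Since $\|I-M\|<1$ and the last term tends to zero, $e^n\to0$. Summing the recursion gives
\[
M\sum_{k<n}e^k=e^0-e^n+\sum_{i\in R}(y_i^n-y_i^0)h_i .
\]
So $\sum_ke^k$ converges, and therefore the audit signals converge. The limit has $e=0$ and zero gaps on $R$. By Lemma~\ref{lem:regret} it is an $R$-equilibrium.
\end{proof}

\begin{thebibliography}{99}

\bibitem{SA} A.~Sinha and A.~Anastasopoulos, ``Mechanism design for resource allocation in networks with intergroup competition and intragroup sharing,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, 2018. arXiv:1307.2569.

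\bibitem{KT} A.~Kakhbod and D.~Teneketzis, ``An efficient game form for multi-rate multicast service provisioning,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~30, 2012; correction in vol.~31, 2013.

\bibitem{SAgen} A.~Sinha and A.~Anastasopoulos, ``A general mechanism design methodology for social utility maximization with linear constraints,'' arXiv:1503.02240, 2015.

\bibitem{HA} N.~Heydaribeni and A.~Anastasopoulos, ``Distributed mechanism design for network resource allocation problems,'' arXiv:1904.01222, 2019.

\bibitem{ZH} M.~Zhang and J.~Huang, ``Efficient network sharing with asymmetric constraint information,'' arXiv:1901.10388, 2019.

\bibitem{SAlearn} A.~Sinha and A.~Anastasopoulos, ``Distributed mechanism design with learning guarantees,'' arXiv:1703.05641, 2017.

\bibitem{GSK} S.~Garjani, M.~Shokri, and H.~Kebriaei, ``A systematic approach to mechanism design with stochastic dynamic stability,'' arXiv:2608.29130, 2026.

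\bibitem{Eliaz} K.~Eliaz, ``Fault tolerant implementation,'' \emph{Rev. Econ. Stud.}, vol.~69, pp.~589--610, 2002.

\bibitem{ADGH} I.~Abraham, D.~Dolev, R.~Gonen, and J.~Y. Halpern, ``Distributed computing meets game theory: Robust mechanisms for rational secret sharing and multiparty computation,'' in \emph{Proc. ACM PODC}, 2006, pp.~53--62.

\bibitem{GR} R.~Gradwohl and O.~Reingold, ``Fault tolerance in large games,'' \emph{Games Econ. Behav.}, vol.~86, pp.~438--457, 2014.

\bibitem{GMW} O.~Goldreich, S.~Micali, and A.~Wigderson, ``How to play any mental game,'' in \emph{Proc. ACM STOC}, 1987.

\bibitem{ST} V.~Syrgkanis and \'E.~Tardos, ``Composable and efficient mechanisms,'' in \emph{Proc. ACM STOC}, 2013.

\bibitem{Hurwicz} L.~Hurwicz, ``Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points,'' \emph{Rev. Econ. Stud.}, vol.~46, pp.~217--225, 1979.

\bibitem{Walker} M.~Walker, ``A simple incentive compatible scheme for attaining Lindahl allocations,'' \emph{Econometrica}, vol.~49, pp.~65--71, 1981.

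\bibitem{PW} A.~Postlewaite and D.~Wettstein, ``Feasible and continuous implementation,'' \emph{Rev. Econ. Stud.}, vol.~56, 1989.

\bibitem{Tian} G.~Tian, ``Implementation of the Lindahl correspondence by a single-valued, feasible, and continuous mechanism,'' \emph{Rev. Econ. Stud.}, vol.~56, 1989.

\bibitem{Kelly} F.~P. Kelly, A.~K. Maulloo, and D.~K.~H. Tan, ``Rate control for communication networks: Shadow prices, proportional fairness and stability,'' \emph{J. Oper. Res. Soc.}, vol.~49, pp.~237--252, 1998.

\bibitem{YH} S.~Yang and B.~Hajek, ``VCG-Kelly mechanisms for allocation of divisible goods: Adapting VCG mechanisms to one-dimensional signals,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~25, 2007.

\bibitem{JT} R.~Johari and J.~N. Tsitsiklis, ``Efficiency of scalar-parameterized mechanisms,'' \emph{Oper. Res.}, vol.~57, 2009.

\bibitem{Minty} G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol.~29, pp.~341--346, 1962.

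\bibitem{RS} I.~S. Reed and G.~Solomon, ``Polynomial codes over certain finite fields,'' \emph{J. Soc. Ind. Appl. Math.}, vol.~8, pp.~300--304, 1960.

\bibitem{RR} S.~Reichelstein and S.~Reiter, ``Game forms with minimal message spaces,'' \emph{Econometrica}, vol.~56, pp.~661--692, 1988.

\bibitem{LM} P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol.~16, pp.~964--979, 1979.

\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.

\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\end{thebibliography}

\end{document}
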